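# Secondary Greedy Fans: An exact regularity criterion and a sharp logarithmic depth bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A$ be a family of nonempty subsets of an $n$-element set that contains all singletons. Hirai proved that the acyclic greedy fans with vertex set $\mathcal A$ index the cells of a polyhedral fan, the secondary greedy fan, and asked whether this fan is regular. We determine exactly when it is. The only obstruction is a configuration of four members of $\mathcal A$, which first occurs for $n=5$. In its absence, the fan is the normal fan of the base polyhedron of an explicit coverage function. We also prove that every secondary greedy fan is recursively regular. For $n\ge2$ it is obtained by at most $\lfloor\log_2(n-1)\rfloor$ rounds of cellwise regular subdivision, and this bound is attained for every such $n$. Finally, we answer a second question of Hirai by showing that a regular greedy fan which is not acyclic exists if and only if $n\geq5$.

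Keywords: dual greedy algorithms, submodularity, regular subdivisions, recursively regular subdivisions

## 1 Introduction

Let $V$ be a set of $n$ elements, let $\mathcal A\subseteq 2^V\setminus\{\emptyset\}$ contain all singletons, and let $\chi_A\in\mathbf R^V$ denote the characteristic vector of $A\subseteq V$. For $f:\mathcal A\to\mathbf R$ and $w\in\mathbf R^V_+$, we are concerned with the linear program

$$
\text{min.}\ \sum_{A\in\mathcal A}\lambda(A)f(A)\qquad\text{s.t.}\quad\sum_{A\in\mathcal A}\lambda(A)\chi_A=w,\quad\lambda\in\mathbf R_+^{\mathcal A}.\tag{1.1}
$$

It is dual to maximizing $\langle w,x\rangle$ subject to $\langle\chi_A,x\rangle\le f(A)$ $(A\in\mathcal A)$. A *dual greedy algorithm* repeatedly selects a member of $\mathcal A$ inside the support of $w$ and subtracts as much of it from $w$ as possible. The prototype is the algorithm for polymatroids [4]. Other classes solved in this manner were found by Queyranne, Spieksma and Tardella [17], Faigle and Kern [5], Frank [6], Krüger [13], Kashiwabara and Okamoto [12], and Fujishige [7].

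Hirai [10] described such algorithms by triangulations of $\mathbf R_+^V$, called *greedy fans*. A greedy fan is *acyclic* if the selection follows one fixed priority order on $\mathcal A$. He proved that acyclic greedy fans are regular, that is, they are normal fans of polyhedra. His structure theorem [10, Theorem 3.12] states that the priority orders, grouped by the triangulation they produce, form a polyhedral fan $\mathcal N(\mathcal A)$ in $\mathbf R^{\mathcal A}$. This is the *secondary greedy fan*. Its model, the secondary fan of Gel'fand, Kapranov and Zelevinsky [8], is regular. Hirai asked whether $\mathcal N(\mathcal A)$ is regular too [10, Problem 3.14], and whether some regular greedy fan fails to be acyclic [10, Problem 3.8]. We know of no earlier answer to either question.

The fan $\mathcal N(\mathcal A)$ coarsens a part of the braid arrangement. Coarsenings of this arrangement were later studied by Morton, Pachter, Shiu, Sturmfels and Wienand [14] and by Postnikov, Reiner and Williams [16]. They can be far from regular. Hemmecke et al. [9] constructed one that is not regular and has no proper nontrivial coarsening. Jaume and Rote [11] introduced an intermediate class, the *recursively regular* subdivisions. These arise by subdividing regularly, then subdividing each cell regularly, and so on. We call the least number of rounds the *depth*.

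The purpose of this paper is to strengthen Hirai's structure theorem by determining how close $\mathcal N(\mathcal A)$ is to being regular. We prove the following.

- $\mathcal N(\mathcal A)$ is nonregular if and only if there are $A,B,C,D\in\mathcal A$, each inclusion-maximal among the members contained in $A\cup B$, with $A\cap B\ne\emptyset$ and $C\cap D=\emptyset$. Otherwise it is the normal fan of a Minkowski sum of a cone and at most $\binom{\#\mathcal A}{2}$ simplices (Theorem 3.6).
- $\mathcal N(\mathcal A)$ is always recursively regular. If $n\ge2$ and all members of $\mathcal A$ have at most $s$ elements, where $s\ge2$, its depth is at most
$$\min\{\lfloor\log_2(n-1)\rfloor,\ 1+\lfloor\log_2(s-1)\rfloor\}.$$
This value is attained for all $n,s\geq2$ (Theorem 4.1).
- Every regular greedy fan of $\mathbf R^V_+$ is acyclic if and only if $n\le4$ (Theorem 5.2).

Our main tool is a basis for the functions that are linear on the cells of $\mathcal N(\mathcal A)$ (Theorem 3.3). It consists of support functions of faces of a simplex. For the braid arrangement, this basis is known from Danilov and Koshevoy [2] and Ardila, Benedetti and Doker [1]. Padrol, Pilaud and Poullot [15, Theorem 2.5] showed that, for a graphic arrangement, one keeps exactly the faces indexed by cliques. We extend their idea to $\mathcal N(\mathcal A)$ and its restrictions, which need not be regular or come from an arrangement.

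Section 2 collects definitions and the results of [10] that we use. Section 3 constructs the basis and proves the regularity criterion. Section 4 treats the depth, and Section 5 compares regular and acyclic greedy fans.

## 2 Greedy Fans and Secondary Greedy Fans

A *subdivision* of a full-dimensional polyhedral cone is a polyhedral fan whose union is that cone. Its maximal cones are its *cells*. A subdivision is *regular* if it is the normal fan of a polyhedron. Equivalently, its cells are the maximal domains of linearity of a convex function, namely the support function of the polyhedron.

A subdivision $\mathcal N$ has *depth* $0$ if it has a single cell. It has depth at most $t+1$ if it has a regular coarsening $\mathcal R$ such that the restriction of $\mathcal N$ to each cell of $\mathcal R$ has depth at most $t$. The depth is the least such bound, or $\infty$ if there is none. Thus $\mathcal N$ is regular if and only if its depth is at most $1$. It is recursively regular in the sense of [11] if and only if its depth is finite.

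### 2.1 Greedy Fans

A *greedy multiple-choice function* $\Phi$ assigns to each nonempty $X\subseteq V$ a nonempty family $\Phi(X)$ of nonempty subsets of $X$, subject to two conditions.

(M1) If $A\in\Phi(X)$ and $A\subseteq Y\subseteq X$, then $A\in\Phi(Y)$.

(M2) Distinct members of $\Phi(X)$ are disjoint.

Given $w\in\mathbf R_+^V$, the dual greedy algorithm starts with $\lambda=0$ and $w'=w$, and repeats the following step until $w'=0$.

> Choose $A\in\Phi(\operatorname{supp}w')$, set $\lambda(A)=\min_{e\in A}w'(e)$, and replace $w'$ by $w'-\lambda(A)\chi_A$.

**Theorem 2.1** ([10, Propositions 2.19 and 2.23, Theorem 2.21, Corollary 2.22]). *Let $\Phi$ and $\Phi'$ be greedy multiple-choice functions.*

(1) *The output $\lambda^w$ is independent of the choices made. The cones $\operatorname{cone}\{\chi_A\mid\lambda^w(A)>0\}$, for $w\in\mathbf R^V_+$, form a simplicial subdivision $\Delta_\Phi$ of $\mathbf R_+^V$. Its rays are spanned by the vectors $\chi_A$ with $A\in\bigcup_X\Phi(X)$.*

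(2) *$\Delta_\Phi=\Delta_{\Phi'}$ if and only if, for every nonempty $X$, any $A\in\Phi(X)$ and $B\in\Phi'(X)$ are equal or disjoint.*

The fans $\Delta_\Phi$ are exactly the *greedy fans*, and $\bigcup_X\Phi(X)$ is the *vertex set* of $\Delta_\Phi$. By linear programming duality, $\Delta_\Phi$ is regular if and only if some function $f$ on its vertex set makes $\lambda^w$ the unique optimal solution of (1.1) for every $w\in\mathbf R^V_+$; see [10, Subsection 2.2].

### 2.2 Secondary Greedy Fans

Throughout the paper, $\mathcal A\subseteq2^V\setminus\{\emptyset\}$ contains every singleton. We write $\mathcal A[X]=\{A\in\mathcal A\mid A\subseteq X\}$.

By an *order* we mean a partial order $Q=(\mathcal A,\le)$ in which $A\subseteq B$ implies $A\le B$. Let $\Phi_Q(X)$ be the set of $Q$-maximal members of $\mathcal A[X]$. For $S\subseteq\mathcal A$, let ${\downarrow}S$ be the lower ideal of $Q$ generated by $S$. The *order cone* of $Q$ is

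$$
\mathcal C_Q=\{z\in\mathbf R^{\mathcal A}\mid z(A)\le z(B)\text{ whenever }A\le B\}.
$$

It is subdivided by the cones $\mathcal C_\pi$, where $\pi$ runs over the linear extensions of $Q$ [18]. We call these cones *chambers*. We write $\mathbf e_A$ for the unit vectors of $\mathbf R^{\mathcal A}$, and $\mathbf e_K=\sum_{A\in K}\mathbf e_A$ for $K\subseteq\mathcal A$.

If $\pi$ is a linear order, then $\Phi_\pi$ is a greedy multiple-choice function. Its fan $\Delta_\pi$ has vertex set $\mathcal A$. The fans obtained in this way are exactly the *acyclic* greedy fans [10, Lemmas 3.2 and 3.4, Proposition 3.3].

**Theorem 2.2** ([10, Theorems 3.10 and 3.12]). *For each acyclic greedy fan $\Delta$ with vertex set $\mathcal A$, the union of the chambers $\mathcal C_\pi$ with $\Delta_\pi=\Delta$ is an order cone. These cones are the cells of a subdivision $\mathcal N(\mathcal A)$ of $\mathcal C_{(\mathcal A,\subseteq)}$.*

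For an order $Q$, let $\mathcal N(Q)$ be the subdivision of $\mathcal C_Q$ whose cells are the full-dimensional intersections of $\mathcal C_Q$ with cells of $\mathcal N(\mathcal A)$. For the inclusion order, this is $\mathcal N(\mathcal A)$ itself.

## 3 Regularity of Secondary Greedy Fans

In this section, we fix an order $Q$. The main case is the inclusion order, but the recursion in Section 4 requires arbitrary $Q$.

### 3.1 Walls and Piecewise Linear Functions

A *wall* of $Q$ is a triple $(L;A,B)$, where $L$ is a lower ideal and $A,B$ are distinct maximal elements of $L$. Two linear extensions $\pi,\pi'$ of $Q$ *cross* this wall if $L$ is an initial segment of both, $A$ and $B$ are its two highest members, and $\pi'$ is obtained from $\pi$ by interchanging $A$ and $B$.

Every wall is crossed by some pair of linear extensions. Two chambers share a facet exactly when their linear orders cross a wall. In a convex union of chambers, any two chambers are joined by a sequence of such steps inside the union, as a generic line segment shows.

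We call the wall $(L;A,B)$ *essential* if $A\cap B\ne\emptyset$ and $\mathcal A[A\cup B]\subseteq L$.

**Lemma 3.1.** *Suppose that $\pi,\pi'$ cross the wall $(L;A,B)$. Then $\Delta_\pi\ne\Delta_{\pi'}$ if and only if the wall is essential.*

*Proof.* The highest members of $\mathcal A[X]$ in $\pi$ and in $\pi'$ differ exactly when $A,B\in\mathcal A[X]\subseteq L$. In that case they are $A$ and $B$. Such a set $X$ exists if and only if $\mathcal A[A\cup B]\subseteq L$. Now apply Theorem 2.1 (2). $\square$

For a nonempty antichain $S$ of $Q$, define a convex function on $\mathcal C_Q$ by

$$
m_S(z)=\max_{A\in S}z(A).
$$

The first part of the next lemma is the version for order cones of the basis in [1], [2].

**Lemma 3.2.** *The functions $m_S$, for nonempty antichains $S$, form a basis of the space of functions on $\mathcal C_Q$ that are linear on each chamber.*

*Moreover, let $F=\sum_Sc_Sm_S$, and let $F_\pi$ be the linear form that agrees with $F$ on $\mathcal C_\pi$. If $\pi,\pi'$ cross $(L;A,B)$ and $A$ is above $B$ in $\pi$, then*

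$$
F_\pi(z)-F_{\pi'}(z)=\beta_F(L;A,B)\,\bigl(z(A)-z(B)\bigr),\qquad
\beta_F(L;A,B)=\sum_{S:\ A,B\in S\subseteq L}c_S.\tag{3.1}
$$

*Proof.* A chamber is generated by $-\mathbf e_{\mathcal A}$ and the vectors $\mathbf e_{\mathcal A\setminus L}$, where $L\neq\mathcal A$ runs over the initial segments of its linear order. So a function that is linear on each chamber is determined by its values at $\mathbf e_{\mathcal A\setminus L}$ for the lower ideals $L\ne\mathcal A$. Lower ideals correspond bijectively to antichains. The dimension of the space is therefore at most the number of nonempty antichains.

Each $m_S$ belongs to the space. The value $m_S(\mathbf e_{\mathcal A\setminus L})$ is $0$ if $S\subseteq L$, and $1$ otherwise. Suppose that $\sum_Sc_Sm_S=0$. Comparing the values for $\emptyset$ and for $L$ gives $\sum_{S\subseteq L}c_S=0$ for every lower ideal $L$. Taking $L={\downarrow}S$ and using induction on $\#L$, we obtain $c_S=0$ for all $S$. This proves the first assertion.

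On $\mathcal C_\pi$, the function $m_S$ is the coordinate indexed by the $\pi$-highest member of $S$. In passing to $\pi'$, this member changes exactly when $A,B\in S\subseteq L$, and then it changes from $A$ to $B$. This gives (3.1). $\square$

Let $\mathcal L(Q)$ be the space of functions on $\mathcal C_Q$ that are linear on each cell of $\mathcal N(Q)$. We call a nonempty antichain $S$ a *closed clique* if any two distinct $A,B\in S$ satisfy

$$
A\cap B\ne\emptyset\qquad\text{and}\qquad\mathcal A[A\cup B]\subseteq{\downarrow}S.\tag{3.2}
$$

In particular, every one-element antichain is a closed clique.

**Theorem 3.3.** *The functions $m_S$, for closed cliques $S$ of $Q$, form a basis of $\mathcal L(Q)$.*

*Proof.* The cells of $\mathcal N(Q)$ are convex unions of chambers. By Lemmas 3.1 and 3.2, a function $F=\sum_Sc_Sm_S$ lies in $\mathcal L(Q)$ if and only if $\beta_F$ vanishes on every inessential wall. Condition (3.2) gives the following.

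$(*)$ If $(L;A,B)$ is a wall and some closed clique $S$ satisfies $A,B\in S\subseteq L$, then the wall is essential.

Hence $m_S\in\mathcal L(Q)$ for every closed clique $S$.

Conversely, let $F=\sum_Sc_Sm_S\in\mathcal L(Q)$. Suppose that $c_T\ne0$ for some antichain $T$ that is not a closed clique. Choose $T$ so that $L={\downarrow}T$ is inclusion-minimal, and take $A,B\in T$ violating (3.2). Then $(L;A,B)$ is an inessential wall.

Let $S\ne T$ be an antichain with $A,B\in S\subseteq L$. By $(*)$, it is not a closed clique. Since ${\downarrow}S\subsetneq L$, minimality gives $c_S=0$. Thus $\beta_F(L;A,B)=c_T\ne0$, a contradiction. $\square$

Let $\mathcal R(Q)$ be the regular subdivision of $\mathcal C_Q$ induced by the sum of $m_S$ over all closed cliques $S$. A sum of convex functions is affine on a convex set only if every summand is. Therefore two chambers lie in the same cell of $\mathcal R(Q)$ exactly when every closed clique has the same highest member in both linear orders.

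It follows that the cell containing $\mathcal C_\pi$ is the order cone $\mathcal C_{Q'}$, where $Q'$ is generated by $Q$ and the relations

$$
A\le(\text{the $\pi$-highest member of }S)\qquad(S\text{ a closed clique},\ A\in S).\tag{3.3}
$$

Jaume and Rote [11, Theorem 2.5] showed that a finest regular coarsening always exists. Here we can identify it.

**Corollary 3.4.** *$\mathcal R(Q)$ is the finest regular coarsening of $\mathcal N(Q)$.*

*Proof.* The function inducing $\mathcal R(Q)$ lies in $\mathcal L(Q)$, so $\mathcal R(Q)$ coarsens $\mathcal N(Q)$. Any regular coarsening is induced by a function in $\mathcal L(Q)$. By Theorem 3.3, that function is linear on each cell of $\mathcal R(Q)$. $\square$

### 3.2 The Regularity Criterion

A pair $\{A,B\}$ of distinct members of $\mathcal A$ is *critical* for $Q$ if $A\cap B\ne\emptyset$ and $A,B\in\Phi_Q(A\cup B)$. A critical pair is *obstructed* if $\Phi_Q(A\cup B)$ contains two disjoint sets.

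**Lemma 3.5.** *If $(L;A,B)$ is an essential wall, then $\{A,B\}$ is critical. If $\{A,B\}$ is critical and $M=\Phi_Q(A\cup B)$, then the following hold.*

(1) *$({\downarrow}M;A,B)$ is an essential wall.*

(2) *If $\{A,B\}$ is not obstructed, then $M$ is a closed clique.*

(3) *Every $C\in M\setminus\{A,B\}$ meets both $A\setminus B$ and $B\setminus A$, and the pairs $\{A,C\}$ and $\{B,C\}$ are critical. In particular, two disjoint members of $M$ both differ from $A$ and $B$.*

*Proof.* For an essential wall, $A$ and $B$ are maximal in $L\supseteq\mathcal A[A\cup B]$. This gives the first assertion.

The set $M$ is an antichain, and $\mathcal A[C\cup D]\subseteq\mathcal A[A\cup B]\subseteq{\downarrow}M$ for all $C,D\in M$. This proves (1) and (2).

In (3), the set $C\subseteq A\cup B$ is incomparable with $A$ and $B$, so it is contained in neither. Hence it meets both differences. The sets $A$ and $C$ are maximal in $\mathcal A[A\cup B]$, and so also in $\mathcal A[A\cup C]$. The same argument applies to $B$ and $C$. $\square$

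Let $\mathcal X$ be the family of the unions $A\cup B$ of critical pairs.

**Theorem 3.6.** *$\mathcal N(Q)$ is regular if and only if $Q$ has no obstructed critical pair. In that case, it is the normal fan of*

$$
P=\sum_{X\in\mathcal X}\operatorname{conv}\{\mathbf e_C\mid C\in\Phi_Q(X)\}\ +\ \operatorname{cone}\{\mathbf e_A-\mathbf e_B\mid A<B\}.\tag{3.4}
$$

*In particular, $\mathcal N(\mathcal A)$ is nonregular if and only if there are $A,B,C,D\in\mathcal A$, all inclusion-maximal in $\mathcal A[A\cup B]$, such that $A\cap B\ne\emptyset$ and $C\cap D=\emptyset$.*

*Proof.* Suppose that $\mathcal N(Q)$ is induced by a convex function $F$. Let $\{A,B\}$ be critical, and put $M=\Phi_Q(A\cup B)$. The wall $({\downarrow}M;A,B)$ is essential, so $\beta_F({\downarrow}M;A,B)\ne0$. By Theorem 3.3 and (3.1), there is a closed clique $S$ with $A,B\in S\subseteq{\downarrow}M$. Condition (3.2) gives $M\subseteq{\downarrow}S$. Thus the antichains $S$ and $M$ generate the same ideal, and so $S=M$. Any two members of $M$ therefore intersect, and $\{A,B\}$ is not obstructed.

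Conversely, suppose that no critical pair is obstructed. The support function of $P$ is finite exactly on $\mathcal C_Q$, where it equals

$$
F=\sum_{X\in\mathcal X}m_{\Phi_Q(X)}.
$$

By Lemma 3.5 (2) and Theorem 3.3, $F$ is linear on every cell of $\mathcal N(Q)$.

Let $(L;A,B)$ be an essential wall. Then $A\cup B\in\mathcal X$ and $A,B\in\Phi_Q(A\cup B)\subseteq L$. Hence $\beta_F(L;A,B)>0$. A maximal domain of linearity of $F$ is a convex union of chambers, so it cannot contain two different cells. The normal fan of $P$ is therefore $\mathcal N(Q)$. $\square$

This settles [10, Problem 3.14]. The criterion can be tested in time polynomial in $n$ and $\#\mathcal A$. Hirai observed that a polyhedron realizing $\mathcal N(\mathcal A)$ would have to be a base polyhedron [10, Corollary 3.15]. We can now give a submodular function for it.

**Corollary 3.7.** *Let $Q$ be the inclusion order, and suppose that $\mathcal N(\mathcal A)$ is regular. Then $\mathcal N(\mathcal A)$ is the normal fan of the base polyhedron of the coverage function*

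$$
\rho(K)=\#\{X\in\mathcal X\mid\Phi_Q(X)\cap K\ne\emptyset\}\qquad(K\text{ an upper ideal of }Q).
$$

*Proof.* The support function of (3.4) is linear on chambers. It takes the value $\rho(K)$ at $\mathbf e_K$, and $-\rho(\mathcal A)$ at $-\mathbf e_{\mathcal A}$. These vectors generate the chambers. Hence $P$ is defined by the inequalities $\langle\mathbf e_K,x\rangle\le\rho(K)$ and the equation $\langle\mathbf e_{\mathcal A},x\rangle=\rho(\mathcal A)$. $\square$

**Corollary 3.8.** *$\mathcal N(\mathcal A)$ is regular in each of the following cases.*

(1) *$n\le4$.*

(2) *All members of $\mathcal A$ other than singletons have the same cardinality.*

(3) *All members of $\mathcal A$ are intervals in a linear ordering of $V$.*

*Proof.* Suppose that $A,B,C,D$ are as in Theorem 3.6. By Lemma 3.5 (3), both $C$ and $D$ meet $A\setminus B$ and $B\setminus A$. Thus $\#(A\cup B)\ge5$, which excludes (1). None of the four sets is a singleton, and $\#C+\#D\le\#(A\cup B)<\#A+\#B$, which excludes (2). In case (3), both $C$ and $D$ would contain $A\cap B\neq\emptyset$. $\square$

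**Example 3.9.** Let $V=\{1,\dots,5\}$, and abbreviate $\{1,2,3\}$ to $123$. Let $\mathcal A$ consist of the singletons and

$$
A=123,\qquad B=345,\qquad C=14,\qquad D=25.
$$

The pair $\{A,B\}$ is obstructed, so $\mathcal N(\mathcal A)$ is not regular. The closed cliques with more than one member are $\{A,C\}$, $\{C,B\}$, $\{B,D\}$ and $\{D,A\}$. The finest regular coarsening therefore has $14$ cells, one for each acyclic orientation of a $4$-cycle.

A critical pair remains only in the cell where $A$ and $B$ both lie above $C$ and $D$. The hyperplane $z(A)=z(B)$ cuts this cell in two. Thus $\mathcal N(\mathcal A)$ has $15$ cells and depth $2$.

## 4 Depth of Secondary Greedy Fans

In Example 3.9, a second round of regular subdivision supplies the missing wall. In this section, we show that a logarithmic number of rounds suffices for every family.

**Theorem 4.1.** *Let $n,s\ge2$, and put*

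$$
d=\min\{\lfloor\log_2(n-1)\rfloor,\ 1+\lfloor\log_2(s-1)\rfloor\}.\tag{4.1}
$$

*If $\#V=n$ and every member of $\mathcal A$ has at most $s$ elements, then $\mathcal N(\mathcal A)$ has depth at most $d$. Some such family has depth exactly $d$. In particular, every secondary greedy fan is recursively regular.*

The last assertion is trivial for $n=1$, where there is only one cell. Taking $s=n$ shows that the largest depth on $n\ge2$ elements is $\lfloor\log_2(n-1)\rfloor$.

### 4.1 The Upper Bound

Let $Q_0$ be the inclusion order. Consider any sequence of orders $Q_0,Q_1,\dots$ in which $\mathcal C_{Q_{r+1}}$ is a cell of $\mathcal R(Q_r)$.

**Lemma 4.2.** *If $\{A,B\}$ is critical for $Q_r$, then $\#(A\setminus B)\ge2^r$ and $\#(B\setminus A)\ge2^r$.*

*Proof.* We use induction on $r$. For $r=0$, neither set contains the other.

Let $\{A,B\}$ be critical for $Q_{r+1}$. Since $Q_{r+1}$ refines $Q_r$, the pair is also critical for $Q_r$. Put $M=\Phi_{Q_r}(A\cup B)$.

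Suppose that the pair is not obstructed for $Q_r$. Then $M$ is a closed clique of $Q_r$, so by (3.3) it has a greatest member in $Q_{r+1}$. This is impossible, because $A,B\in M$ are both $Q_{r+1}$-maximal in $\mathcal A[A\cup B]$.

Hence $M$ contains disjoint sets $C$ and $D$. By Lemma 3.5 (3), the pairs $\{A,C\}$ and $\{A,D\}$ are critical for $Q_r$. By induction, $C\setminus A$ and $D\setminus A$ each have at least $2^r$ elements. They are disjoint subsets of $B\setminus A$, so $\#(B\setminus A)\ge2^{r+1}$. The other inequality follows by symmetry. $\square$

*Proof of the upper bound in Theorem 4.1.* The two sets of a critical pair intersect. By Lemma 4.2, a critical pair for $Q_d$ would give both $n\ge2^{d+1}+1$ and $s\ge2^d+1$, contradicting (4.1).

Thus $Q_d$ has no critical pair, and hence no essential wall. By Lemma 3.1, $\mathcal N(Q_d)$ has a single cell. This holds for every choice of the sequence. Downward induction on $r$, using the regular coarsenings $\mathcal R(Q_r)$, shows that $\mathcal N(Q_r)$ has depth at most $d-r$. $\square$

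### 4.2 An Extremal Family

There is nothing to construct if $d=0$, so let $d\ge1$. By (4.1), we have $n\ge2^d+1$ and $s\ge2^{d-1}+1$. We may assume that $V$ contains the cube $W=\{0,1\}^d$ and a further element $p$. Put $H_j^\epsilon=\{x\in W\mid x_j=\epsilon\}$. Let $\mathcal A$ consist of the following sets, to which we assign *ranks*.

- Rank $1$: the two sets $H_1^0\cup\{p\}$ and $H_1^1\cup\{p\}$.
- Rank $j$, for $2\le j\le d$: all nonempty subsets of $H_j^0$ or of $H_j^1$ in which membership depends only on $x_1,\dots,x_j$.
- Rank $d+1$: the singletons of $V$ not listed above.

Every member has at most $2^{d-1}+1$ elements. For $d=2$ and $n=5$, this is the family of Example 3.9.

If $i<j\le d$, a set of rank $i$ meets both $H_j^0$ and $H_j^1$, so it is not contained in a set of rank $j$. It follows that the rank is well defined, and that $A\subseteq B$ implies $\operatorname{rank}A\ge\operatorname{rank}B$. We can therefore fix a linear extension $\pi$ of inclusion in which sets of smaller rank are higher.

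For $1\le k\le d$, define an order $O_k$ as follows. The sets of rank at most $k$ are ordered by inclusion. The remaining sets lie below all of these and are ordered by $\pi$. Then $\mathcal C_{O_1}\subseteq\dots\subseteq\mathcal C_{O_d}$.

**Lemma 4.3.** *For $2\le k\le d$, every function in $\mathcal L(O_k)$ is linear on $\mathcal C_{O_{k-1}}$.*

*Proof.* We claim that a closed clique $S$ of $O_k$ has at most one member of rank less than $k$. Then $S$ is a chain of $O_{k-1}$, so $m_S$ is linear on $\mathcal C_{O_{k-1}}$. The lemma follows from Theorem 3.3.

Suppose that distinct $A,B\in S$ have rank less than $k$. Since $S$ is an antichain, all its members have rank at most $k$. Membership in $U=(A\cup B)\cap W$ depends only on $x_1,\dots,x_{k-1}$. Hence $U\cap H_k^0$ and $U\cap H_k^1$ are members of $\mathcal A[A\cup B]$ of rank $k$. By (3.2), there are $Z^0,Z^1\in S$ with

$$
U\cap H_k^\epsilon\subseteq Z^\epsilon\qquad(\epsilon=0,1).
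$$

If both had rank $k$, then $Z^\epsilon\subseteq H_k^\epsilon$, and they would be disjoint members of $S$. So one of them, say $Z$, has rank less than $k$. Membership in $Z\cap W$ does not depend on $x_k$, and therefore $U\subseteq Z$.

If $p\in A\cup B$, then $U$ contains $H_1^0$ or $H_1^1$. This forces $Z$ to have rank $1$, so $p\in Z$. Thus $A\cup B\subseteq Z$ in every case. Since $S$ is an antichain, we obtain $A=Z=B$, a contradiction. $\square$

*Proof of the lower bound in Theorem 4.1.* We prove the following by induction on $k=1,\dots,d$.

> If a convex union $\mathcal K$ of cells of $\mathcal N(\mathcal A)$ contains $\mathcal C_{O_k}$, then the restriction of $\mathcal N(\mathcal A)$ to $\mathcal K$ has depth at least $k$.

The two sets $A,B$ of rank $1$ share the element $p$. So $(\mathcal A;A,B)$ is an essential wall of $O_1$, and $\mathcal K$ contains at least two cells. This proves the case $k=1$.

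Let $k\ge2$, and suppose that the restriction has finite depth $t$. The case $k=1$ gives $t\ge1$. Take a regular coarsening on each of whose cells the restriction has depth at most $t-1$, and let $F$ be a convex function inducing it. The restriction of $F$ to $\mathcal C_{O_k}$ belongs to $\mathcal L(O_k)$. By Lemma 4.3, the cone $\mathcal C_{O_{k-1}}$ lies in one cell of the coarsening. The induction hypothesis for that cell gives $t-1\ge k-1$.

Taking $k=d$ and $\mathcal K=\mathcal C_{(\mathcal A,\subseteq)}$ completes the proof. $\square$

### 4.3 Monotone Walks

On a polyhedron, improving edge steps for a linear objective never cycle. Theorem 4.1 preserves this property even when $\mathcal N(\mathcal A)$ is not a normal fan. The argument is that of Edelsbrunner [3], as extended in [11, Proposition 2.7].

**Corollary 4.4.** *Let $\mathcal A$ be any family as in Subsection 2.2, and let $z^*$ be an interior point of a chamber $\mathcal C_\pi$. Start at any cell of $\mathcal N(\mathcal A)$, and repeatedly cross any facet whose defining inequality is violated by $z^*$. This walk never revisits a cell, and it ends at the cell of $\Delta_\pi$.*

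*Proof.* Let a convex function $F$ induce a regular coarsening. Suppose that a step passes between two cells of the coarsening, on which $F$ equals the linear forms $\ell$ and $\ell'$, respectively. Then $\ell'-\ell$ vanishes on the crossed facet and is positive beyond it. Hence $\ell'(z^*)>\ell(z^*)$.

A closed walk must therefore stay within one cell of the coarsening. Induction on the depth, which is finite by Theorem 4.1, excludes closed walks. The walk can stop only at the cell containing $z^*$. $\square$

## 5 Regular Greedy Fans That Are Not Acyclic

In this section, we decide when the converse of Hirai's result that acyclic greedy fans are regular [10, Corollary 3.6] holds.

Let $\Phi$ be a greedy multiple-choice function whose fan has vertex set $\mathcal A$. Conditions (M1) and (M2) give $\Phi(A)=\{A\}$ for $A\in\mathcal A$. For distinct $A,B\in\mathcal A$, we say that $B$ *beats* $A$ if $A\cap B\ne\emptyset$ and $B\in\Phi(A\cup B)$.

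**Lemma 5.1.** *$\Delta_\Phi$ is acyclic if and only if the relation "beats" has no directed cycle.*

*Proof.* Suppose that $\Delta_\Phi=\Delta_\pi$ and that $B$ beats $A$. Let $T$ be the $\pi$-highest member of $\mathcal A[A\cup B]$. By Theorem 2.1 (2), either $T=B$ or $T\cap B=\emptyset$. The latter gives $T\subsetneq A$, contrary to the choice of $T$. Hence $B$ is above $A$ in $\pi$, and there is no cycle.

Conversely, suppose that there is no cycle. Arrange $\mathcal A$ linearly so that each member is above all those it beats. This arrangement $\pi$ extends inclusion, because a member beats all its proper subsets in $\mathcal A$.

Let $B\in\Phi(X)$, and let $T$ be the $\pi$-highest member of $\mathcal A[X]$. If $B\neq T$ and $B\cap T\neq\emptyset$, then $B$ beats $T$ by (M1), a contradiction. Theorem 2.1 (2) now gives $\Delta_\Phi=\Delta_\pi$. $\square$

**Theorem 5.2.** *Every regular greedy fan of $\mathbf R_+^V$ is acyclic if and only if $n\le4$.*

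*Proof.* First let $n\le4$, and suppose that a regular fan $\Delta_\Phi$ has a directed cycle of the relation "beats".

If $B$ beats $A$, then $B\not\subseteq A$, since $\Phi(A)=\{A\}$. Hence a singleton beats nothing, and a set with at least $n-1$ elements can be beaten only by a member of $\Phi(V)$. By (M1) and (M2), nothing beats a member of $\Phi(V)$. Consequently, all sets on the cycle have exactly two elements.

Choose $f$ for which the greedy output is always the unique optimum of (1.1), and put $g(A)=\sum_{e\in A}f(\{e\})-f(A)$. Suppose that $B=\{v,x\}$ beats $A=\{u,v\}$. The greedy decomposition of $\chi_{A\cup B}$ is $\chi_B+\chi_{\{u\}}$, so

$$
f(B)+f(\{u\})<f(A)+f(\{x\}).
$$

This says that $g(B)>g(A)$, which cannot hold all the way around a cycle. By Lemma 5.1, $\Delta_\Phi$ is acyclic.

Now let $V=\{1,\dots,n\}$ with $n\ge5$. Let $\mathcal A$ consist of the singletons, which get weight $g=0$, and the following six sets.

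| $A$ | $34$ | $45$ | $15$ | $12$ | $123$ | $12345$ |
|---|---|---|---|---|---|---|
| $g(A)$ | $2$ | $3$ | $4$ | $5$ | $6$ | $31$ |

For $x=1,\dots,5$, arrange those of the six sets that avoid $x$ in a list $\Lambda_x$:

$$
\begin{gathered}
\Lambda_1=(45,34),\qquad\Lambda_2=(15,45,34),\qquad\Lambda_3=(12,15,45),\\
\Lambda_4=(123,12,15),\qquad\Lambda_5=(34,123,12).
\end{gathered}
$$

For nonempty $X\subseteq V$, define $c(X)$ as follows. If $12345\subseteq X$, put $c(X)=12345$. Otherwise choose $x\in12345\setminus X$, and let $c(X)$ be the first set of $\Lambda_x$ contained in $X$. If there is no such set, put $c(X)=\{\min X\}$.

Any two lists order their common members in the same way, so $c(X)$ does not depend on $x$. Clearly $c(X)\subseteq Y\subseteq X$ implies $c(Y)=c(X)$. Thus $\Phi(X)=\{c(X)\}$ is a greedy multiple-choice function, and its fan has vertex set $\mathcal A$. In the sequence

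$$
34,\quad45,\quad15,\quad12,\quad123,\quad34,
$$

each set beats its predecessor. By Lemma 5.1, $\Delta_\Phi$ is not acyclic.

To prove regularity, we first establish an exchange property.

(Claim). *Let $\mathcal F\subseteq\mathcal A$ be nonempty with union $X$, and suppose that $C=c(X)\notin\mathcal F$. Then some subfamily of $\mathcal F$ can be replaced by a multiset of members of $\mathcal A$ with the same sum of characteristic vectors and larger total weight.*

The set $C$ is not a singleton, since otherwise $\mathcal F$ would consist of all singletons of $X$. If $C=12345$, then at most five members of $\mathcal F$ cover $C$. Their total weight is at most $30$, and we replace them by $C$ and singletons.

In the remaining cases, each nonsingleton member of $\mathcal F$ follows $C$ in one of the lists. If $\mathcal F$ contains all singletons of $C$, we replace them by $C$. Otherwise, since $\mathcal F$ covers $C$, it contains a subfamily shown for $C$ in the following table.

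| $C$ | subfamily | replacement | change of weight |
|---|---|---|---|
| $34$ | $123,\ 4$ | $34,\ 12$ | $6\to7$ |
| $45$ | $34,\ 5$ | $45,\ 3$ | $2\to3$ |
| $15$ | $45,\ 1$ | $15,\ 4$ | $3\to4$ |
| $12$ | $15,\ 2$ | $12,\ 5$ | $4\to5$ |
| $123$ | $12,\ 3$ | $123$ | $5\to6$ |
| $123$ | $15,\ 2,\ 3$ | $123,\ 5$ | $4\to6$ |

This proves the claim.

Put $f=-g$. The feasible region of (1.1) is nonempty and compact, so an optimal solution $\lambda$ exists. We show that $\lambda=\lambda^w$ by induction on $\#\operatorname{supp}w$. The case $w=0$ is clear.

Let $C=c(\operatorname{supp}w)$ and $w'=w-\lambda(C)\chi_C$. Let $\lambda'$ be obtained from $\lambda$ by setting its value at $C$ to zero. Then $\lambda'$ is optimal for $w'$. If $C\subseteq\operatorname{supp}w'$, then $c(\operatorname{supp}w')=C$, and the claim applies to $\mathcal F=\operatorname{supp}\lambda'$. A small multiple of the exchange improves $\lambda'$, a contradiction.

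Hence $\lambda(C)=\min_{e\in C}w(e)$, and $w'$ has smaller support than $w$. By induction $\lambda'=\lambda^{w'}$, and so $\lambda=\lambda^w$. The greedy output is thus the unique optimum for every $w$, and $\Delta_\Phi$ is regular. $\square$

This settles [10, Problem 3.8] in every dimension.
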